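# Trust Region Bounds for Evolution Strategies Beyond the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust Region Evolution Strategies (TRES) reuses a batch of rollouts by optimizing a local approximation of the Gaussian smoothed return. Its guarantee rests on the bound $2\epsilon d(d+1)\alpha^2$ for the approximation error, where $d$ is the dimension, $\epsilon$ the largest advantage and $\alpha$ the largest per-coordinate total variation distance. Later techniques lower $d^2$ to $d^{3/2}$. We compute the worst case exactly and find that no bound valid for all steps can do better. We then pass this barrier by using the fact that the step is built from a random batch. With high probability, a rank-based TRES step from $N$ rollouts has error $O(\epsilon\sqrt d\,(\alpha^2N\log N+d\alpha^4))$, and we determine the optimal order in $d$, $N$ and $\alpha$ for this class of updates. We also prove a bound that holds simultaneously throughout a trust region in the span of the sampled directions. There the usual penalty, proportional to the total KL divergence $D$, shrinks by the factor $(N+D)/d$. As a result, improvement can be certified for steps with $D$ of order $\sqrt d$.

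## Introduction

Evolution Strategies (ES) train a policy by perturbing its parameters with Gaussian noise and comparing the returns (Salimans et al. 2017). Rollouts are expensive, so it is important to know how far the parameters can safely move on one batch.

Liu et al. (2019) studied this question through a local approximation $L_\theta$ of the smoothed objective $J$, which can be estimated from samples drawn at the current parameter $\theta$. Their main theorem states that

$$|J(\tilde\theta)-L_\theta(\tilde\theta)|\le 2\epsilon d(d+1)\alpha^2. \tag{1}$$

Recent bounds for sequence models (Li et al. 2025; Qi et al. 2026) apply here if coordinates are read as tokens. Their arguments improve the order to $\epsilon\min(d^{3/2}\alpha^2,d\alpha)$.

All of these bounds protect against the worst step in the trust region. When $N\ll d$, however, an ES update is very unlikely to find that step. Apart from what it learns from $N$ returns, its direction is random. In this paper we turn this observation into stronger bounds for the same $J$ and $L_\theta$, with no additional assumption on the return.

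The contributions are the following.

- We find the exact worst-case error of every step (Proposition 1).
- For a class of updates that includes multi-epoch TRES, we replace the factor $d(d+1)$ in (1) by $O(\sqrt d\,N\log N+\min(d^{3/2}\alpha^2,d))$, with high probability (Theorem 1). The full form of this bound is optimal (Theorem 3).
- For the span of the batch we prove a uniform bound with no logarithmic factor, assuming only finite variance (Theorem 2).
- We derive an acceptance test that uses rollouts from the old distribution only. It can certify a constant gain at steps where every worst-case penalty is vacuous.

## Background

Let $F:\mathbb R^d\to\mathbb R$ be the expected return, and let $\mathcal N(\theta,\sigma^2I)$ be the current search distribution. We work in standardized coordinates:

$$f(z)=F(\theta+\sigma z),\qquad h=(\tilde\theta-\theta)/\sigma,\qquad J(h)=\mathbb Ef(Z+h),\qquad Z\sim\mathcal N(0,I).$$

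The advantages are $A_i(z_{\le i})=\mathbb E[f(Z)\mid z_{\le i}]-\mathbb E[f(Z)\mid z_{<i}]$. Put $\epsilon=\max_i\sup|A_i|$ and $v^2=\operatorname{Var}f(Z)$. The advantages are orthogonal and sum to $f-J(0)$, so $v\le\epsilon\sqrt d$. We assume $v<\infty$ and allow $\epsilon=\infty$.

The local approximation of Liu et al. and its error are

$$L(h)=J(0)+\sum_i\mathbb EA_i(Z_{<i},Z_i+h_i)=J(0)+\sum_i\big(J(h_ie_i)-J(0)\big),\qquad R=J-L. \tag{2}$$

Let $\Phi$ be the normal distribution function and $\Psi=2\Phi-1$. The largest per-coordinate total variation distance is $\alpha=\Psi(\|h\|_\infty/2)$. Coordinate $i$ has KL divergence $\kappa_i=h_i^2/2$. We write $D=\sum_i\kappa_i$ and $D_{KL}^{max}=\max_i\kappa_i$.

We also use the function $\omega(s)=\min(s,\sqrt s)$, which is increasing and subadditive. The symbol $\gtrsim$ hides a positive absolute constant.

A *batch* is a $d\times N$ matrix $G$ of independent standard normal entries. Its columns are the search directions.

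## Methodology

We first locate the limit of worst-case analysis. We then state the two main bounds and the improvement guarantee that follows from them, and finally apply them to the practical algorithm. Proofs not given here are in the supplementary material.

### Local Approximation in the Worst Case

**Proposition 1.** *For every step $h$, the maximum of $|R(h)|$ over returns with advantages bounded by $\epsilon$ equals*

$$2\epsilon\sum_{i=2}^d\Psi\big(\|h_{<i}\|/2\big)\,\Psi(|h_i|). \tag{3}$$

*This is at most $\frac83\epsilon d^{3/2}\alpha^2$. If $d\ge2$ and all $|h_i|$ are equal, it has order $\epsilon\sqrt d\,\omega(d\alpha^2)$.*

In terms of the variance, a standard second-moment estimate gives

$$|R(h)|\le v\sqrt{e^{2D}-1-2D}\le 2vD\qquad\text{for }D\le1/4. \tag{4}$$

For a step spread evenly over the coordinates, either bound is small against its natural scale, $\epsilon\sqrt d$ or $v$, only when $D\ll1$.

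### Monotonic Improvement Guarantee

We describe an update by what it would do for each possible outcome of the rollouts. A *symmetric rule with $M$ messages* is a family of measurable maps $H_1,\dots,H_M:\mathbb R^{d\times N}\to\mathbb R^d$ such that

$$H_m(SG)=SH_m(G)\quad\text{for every diagonal matrix }S\text{ with diagonal entries }\pm1. \tag{5}$$

The step taken is $H_m(G)$. The message $m$ may depend in any way on $G$, on $f$ and on the rollout noise. For example, it may be the ranking of the returns.

Sort the per-coordinate divergences as $\kappa_{(1)}\ge\dots\ge\kappa_{(d)}$, and define

$$D_t(h)=\sum_{i\le t}\kappa_{(i)}+\sum_{i>t}\kappa_{(i)}^2,\qquad 
B_t(h)=\begin{cases}8vD_t(h),&D_t(h)\le1/4,\\[2pt] 6\epsilon\sqrt{d\,D_t(h)},&D_t(h)>1/4.\end{cases} \tag{6}$$

Thus $D_t$ charges the full divergence to only $t$ coordinates, and its square to the others.

**Theorem 1.** *Fix a symmetric rule with $M$ messages, a number $\delta\in(0,1)$, and an integer $t\ge\max(2,\log_2(M/\delta))$. With probability at least $1-\delta$, all $M$ steps $h=H_m(G)$ satisfy*

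$$|J(h)-L(h)|\le B_t(h)\le12\,\epsilon\sqrt d\;\omega(D_t(h)). \tag{7}$$

*On the same event, with $\alpha$ computed from the step in question,*

$$|J(h)-L(h)|\le192\,\epsilon\sqrt d\;\omega\big(\min(t,d)\,\alpha^2+d\alpha^4\big). \tag{8}$$

For $t\ge d$, (8) recovers the worst-case order. For $t\le\sqrt d$ it is $O(\epsilon d\alpha^2)$ at every step size. When $\alpha^2\le t/d$ it is $O(\epsilon\sqrt d\,t\alpha^2)$.

The next theorem places no limit on the number of messages. It covers every update that combines the search directions linearly, however the real weights are chosen.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For an integer $t\ge1$, put*

$$\Gamma(h)=D(h)\,\frac{N+t+D(h)}{d}.$$

*With probability at least $1-2^{-t}$, every $h$ in the column span of $G$ with $\Gamma(h)\le c$ satisfies*

$$|J(h)-L(h)|\le C\,v\,\Gamma(h). \tag{9}$$

Compared with (4), the admissible KL radius grows from a constant to order $\min(d/(N+t),\sqrt d)$ when $N+t\ll d$.

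Monotonic improvement now follows by the minorization argument of Liu et al. On the event of Theorem 1, let $h$ maximize $L-B_t$ over the zero step and any subset of the $M$ candidates. Then

$$J(h)\ge L(h)-B_t(h)\ge L(0)=J(0).$$

The same reasoning applies to $L-Cv\Gamma$ on the region of Theorem 2. Using failure probability $\delta/(s(s+1))$ at iteration $s$ makes the guarantee hold along an entire run.

Liu et al. multiply $D_{KL}^{max}$ by the penalty coefficient $2\epsilon d(d+1)$. By (7), it can be replaced on this event by

$$12\,\epsilon\sqrt d\,\Big(t+\min\big(d\,D_{KL}^{max},\sqrt d\big)\Big).$$

### Practical Algorithm

**TRES is a symmetric rule.** TRES starts at $h=0$ and takes $K$ gradient steps on a clipped objective. This objective is built from value estimates and from the ratios $\exp(h_iG_{i\nu}-h_i^2/2)$. We take the value estimates to be the rank-transformed returns, with ties broken by index.

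Fix the ranking. The ratios are unchanged by $(h,G)\mapsto(Sh,SG)$, so by induction every iterate satisfies (5). Theorem 1 therefore covers all $K$ epochs at once, for any fixed learning rate and clip factor, with

$$M=K\cdot N!,\qquad t=O\big(N\log N+\log(K/\delta)\big).$$

Antithetic sampling replaces $N!$ by $(2N)!$. If raw returns stored in $b$ bits are used in place of ranks, one can take $M=K2^{bN}$.

**A sample-based certificate.** Suppose that a rollout at $z$ returns a value in $[0,1]$ with mean $f(z)$. Hold out $n$ independent rollouts $(Z^\nu,Y_\nu)$ from the old search distribution. For the step $h$ computed from $G$ and its returns, set

$$\hat L=\frac1n\sum_{\nu=1}^n\Big(Y_\nu-\frac12\Big)\sum_{i=1}^d\Big(e^{h_iZ^\nu_i-h_i^2/2}-1\Big).$$

**Corollary 1.** *In the setting of Theorem 1, with probability at least $1-2\delta$, either $D_t(h)>1/4$ or*

$$J(h)-J(0)\ge\hat L-4D_t(h)-\sqrt{D(h)/(n\delta)}. \tag{10}$$

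*Proof.* Condition on a step with $D_t(h)\le1/4$, so that every $\kappa_i\le1/4$. By (2), $\hat L$ has mean $L(h)-J(0)$. Its variance is at most $\frac1{4n}\sum_i(e^{2\kappa_i}-1)\le D/n$. Apply Chebyshev's inequality, and Theorem 1 with $v\le1/2$. ∎

The right side of (10) is computable. One accepts the step if $D_t(h)\le1/4$ and this right side is positive.

## Tightness and an Example

### Lower Bounds

**Theorem 3.** *There are absolute constants $c,n_0>0$ such that the following holds for all $d,N\ge n_0$ and $0<a\le1$. There exist a return with $\epsilon\le1$ and a symmetric rule, whose message is the ranking of $N$ noiseless returns and whose steps have $\alpha\le a$, such that with probability at least $1/2$,*

$$L(h)-J(h)\ge c\sqrt d\;\omega\big(\min(N\log N,d)\,a^2+da^4\big).$$

So (8) is optimal for rank-based symmetric rules, including the factor $\log N$. The rule constructed in the proof is not TRES itself.

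The variance bounds are also sharp.

**Proposition 2.** *(a) Fix $t$ and the magnitudes $|h_i|$. Suppose $D_t>0$ and no summand of $D_t$ exceeds $2D_t/3$. Then some nonconstant return has $|R|\ge0.9\,vD_t$ on at least a fraction $2^{-t}$ of the sign patterns.*

*(b) Let $n_0\le N\le d$. For each of the quantities $vDN/d$ and $vD^2/d$, there is a nonconstant return for which, with probability at least $1/2$, $|R|$ is at least an absolute constant times that quantity along a whole line in the span of $G$.*

### A Certified Step with Diverging KL Divergence

Let $f(z)=\mathbf 1\{\sum_iz_i>0\}$, $N=\lceil\sqrt d\,\rceil$ and $\beta=1/16$. Fix $\delta$ and let $d\to\infty$. Encode the $N$ returns as signs $s_\nu$, and take

$$h_i=\beta d^{-1/4}\operatorname{sgn}\sum_\nu s_\nu G_{i\nu}.$$

This rule is symmetric with $M=2^N$, so we may take $t=N+O(1)$. Then $D=\beta^2\sqrt d/2\to\infty$, while $D_t\to\beta^2/2+\beta^4/4$.

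To evaluate $L$, split each column along $u=d^{-1/2}(1,\dots,1)$ and its orthogonal complement. This represents $N^{-1/2}Gs$ as $Z+\mu u$, where $Z$ is standard normal and $\mu/\sqrt N\to\sqrt{2/\pi}$ in probability.

The sum $\sum_i\operatorname{sgn}(Z_i+x\sqrt{N/d})$ is monotone in $x$. For fixed $x>0$ it has mean $(1+o(1))x\sqrt{2dN/\pi}$ and variance at most $d$. Hence $\langle h,u\rangle\to2\beta/\pi$, and

$$L(h)-J(0)=\sum_i\big(\Phi(h_i/\sqrt d)-\tfrac12\big)\to\frac{2\beta}{\pi\sqrt{2\pi}}$$

in probability. With $n=\lceil1000\sqrt d/\delta\rceil$, the right side of (10) therefore exceeds $0.005$ with probability at least $1-\delta-o(1)$. A constant gain is certified from $O(\sqrt d)$ rollouts.

No penalty that depends only on the step, and is valid for all $[0,1]$-valued returns, can certify this step. To see this, fix $h$ and consider the return $\mathbf 1\{\langle h,z\rangle\le\|h\|^2/2\}$. It has $J(0)\to1$ and $J(h)\to0$. By Cauchy–Schwarz,

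$$|L(h)-J(0)|^2\le\Phi(-\|h\|/2)\sum_i(e^{h_i^2}-1)\to0.$$

Any such penalty is therefore at least $1-o(1)$ at $h$.

## Related Work

Surrogate bounds for policy improvement go back to Kakade and Langford (2002) and Schulman et al. (2015), and Liu et al. (2019) carried them to ES. For bounded rewards and horizon $T$, Li et al. (2025) obtain a bound of order $T^{3/2}$ times the largest token KL, along with mixed and adaptive variants. Qi et al. (2026) obtain a bound linear in the summed token total variation. The upper half of Proposition 1 follows the marginal-distance argument of Li et al. Importance sampling of the whole parameter vector gives penalties exponential in a Rényi divergence (Metelli et al. 2018). These results treat an arbitrary pair of distributions and make no use of how the step was generated.

A second line of work shows that random directions feel average curvature. This has been done under effective-rank assumptions (Malladi et al. 2023), in quadratic models of ES (Dailey et al. 2026), and for classifiers with bounded boundary curvature on random subspaces (Fawzi, Moosavi-Dezfooli, and Frossard 2016). Sarkar et al. (2025) prove that the ES update linearizes when $\sigma=o(d^{-1/2})$. Our bounds control the full error of the TRES surrogate at any $\sigma$, with no curvature assumption.

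Several ingredients are borrowed. Teytaud and Gelly (2006) count comparison outcomes to prove lower bounds for ES, and Dwork et al. (2015) use union bounds over short transcripts. The scale $d^{1/4}$ for Gaussian mixtures with random signs is classical in testing (Ingster and Suslina 2003). Separating the $t$ largest coordinates is familiar from Rademacher sums (Hitczenko 1993). We use the norm of Bargmann (1961), and Lemma 1 below adapts the usual tensorization of hypercontractivity (Beckner 1975). Held-out safety tests appear in Thomas, Theocharous, and Ghavamzadeh (2015).

## Conclusion and Future Work

The worst-case error of the TRES surrogate has order $\epsilon\sqrt d\,\omega(d\alpha^2)$. For steps computed from a ranked batch with $N\log N\le d$, the quantity $d\alpha^2$ is replaced by $\alpha^2N\log N+d\alpha^4$, and this is optimal.

The new bounds are probabilistic, and they help when the batch is small relative to the dimension. We have not optimized the constants or run experiments. Momentum carried between batches breaks the symmetry (5), and extending the analysis to it is a natural next problem.

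## Supplementary Material

### Tools

We use two published results.

**Hypercontractivity** (Bonami 1970; Nelson 1973). Let $Y$ be a polynomial in independent uniform signs, or in independent standard normals. Let $Y_j$ be its component of degree $j$ in the Walsh or Hermite basis. For $p\ge2$,

$$\|Y\|_p^2\le\sum_j(p-1)^j\|Y_j\|_2^2. \tag{11}$$

Complex coefficients are allowed, because the noise operator has a nonnegative kernel.

**Singular values** (Davidson and Szarek 2001, Theorem II.13). For $N\le d$ and $x>0$, each of the events $s_{\min}(G)<\sqrt d-\sqrt N-x$ and $s_{\max}(G)>\sqrt d+\sqrt N+x$ has probability at most $e^{-x^2/2}$.

For a power series $P(h)=\sum_kc_kh^k/\sqrt{k!}$ over multi-indices $k$, put $\|P\|_*^2=\sum_k|c_k|^2$. Cauchy–Schwarz gives $|P(h)|\le\|P\|_*e^{\|h\|^2/2}$, and a series of finite norm is entire on $\mathbb C^d$.

Let $\mathrm{He}_k$ denote the Hermite polynomials. The expansion $e^{\langle h,z\rangle-\|h\|^2/2}=\sum_kh^k\mathrm{He}_k(z)/k!$ converges in Gaussian $L^2$. Hence $J(h)=\sum_kc_kh^k/\sqrt{k!}$, where the $c_k$ are the orthonormal Hermite coefficients of $f$.

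By (2), $L$ consists of the monomials that involve at most one variable. Therefore

$$R=\sum_{j\ge2}R_j,\qquad\|R\|_*\le v, \tag{12}$$

where $R_j$ collects the monomials that involve exactly $j$ variables. Every monomial of $R$ has degree at least two, so Cauchy–Schwarz gives (4).

**Lemma 1.** *Let $p\ge2$ and $\lambda\ge1$. Let $X_1,\dots,X_d$ be independent complex random variables with all moments finite. Suppose that for each $i$, each $y\in\mathbb C$ and each univariate polynomial $\varphi$ with $\varphi(0)=0$,*

$$\|y+\lambda\varphi(X_i)\|_p^2\le(1+b_i)\big(|y|^2+\|\varphi\|_*^2\big). \tag{13}$$

*Then $\|R(X)\|_p\le\lambda^{-2}\exp(\frac12\sum_ib_i)\,v$.*

*Proof.* Let $\Lambda$ multiply each monomial that involves $j$ variables by $\lambda^j$. We claim that every polynomial $P$ satisfies

$$\|\Lambda P(X)\|_p^2\le\prod_i(1+b_i)\,\|P\|_*^2.$$

Write $P=\sum_kP_k(h_{<d})h_d^k/\sqrt{k!}$. Apply (13) conditionally on $X_{<d}$, and then the triangle inequality in $L^{p/2}$:

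$$\|\Lambda P(X)\|_p^2\le(1+b_d)\Big\|\sum_k|\Lambda P_k(X_{<d})|^2\Big\|_{p/2}\le(1+b_d)\sum_k\|\Lambda P_k(X_{<d})\|_p^2.$$

Since $\sum_k\|P_k\|_*^2=\|P\|_*^2$, the claim follows by induction on $d$.

Apply the claim to the polynomial truncations of $\sum_{j\ge2}\lambda^{-j}R_j$. By (12), their norms are at most $\lambda^{-2}v$. Their images under $\Lambda$ converge pointwise to $R$, so Fatou's lemma finishes the proof. ∎

### Proof of Proposition 1

Put $g_i(x,s)=\mathbb EA_i(x,Z_i+s)$, so that $g_i(x,0)=0$. Since $f=J(0)+\sum_iA_i$, equation (2) gives

$$R(h)=\sum_iU_i,\qquad U_i=\mathbb Eg_i(Z_{<i}+h_{<i},h_i)-\mathbb Eg_i(Z_{<i},h_i). \tag{14}$$

Because $A_i$ is centered in its last variable,

$$|g_i(x,s)|=\big|\mathbb E\big[A_i(x,Z_i)\,e^{-s^2/2}(e^{sZ_i}-1)\big]\big|\le\epsilon\,e^{-s^2/2}\,\mathbb E|e^{sZ_i}-1|=\epsilon\Psi(|s|). \tag{15}$$

The laws of $Z_{<i}+h_{<i}$ and $Z_{<i}$ are at total variation distance $\Psi(\|h_{<i}\|/2)$. So (3) is an upper bound.

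For equality, take

$$f(z)=\epsilon\sum_i\operatorname{sgn}(h_iz_i)\,\operatorname{sgn}\big(\langle h_{<i},z_{<i}\rangle-\|h_{<i}\|^2/2\big).$$

The $i$th summand is centered in $z_i$, so it equals $A_i$. Substituting in (14) gives $U_i=2\epsilon\Psi(\|h_{<i}\|/2)\Psi(|h_i|)$.

Concavity of $\Psi$ on $[0,\infty)$ gives $\Psi(|h_i|)\le2\alpha$ and $\Psi(\|h_{<i}\|/2)\le\sqrt{i-1}\,\alpha$. Since $\sum_{j<d}\sqrt j\le\frac23d^{3/2}$, we obtain the constant $8/3$. The last claim holds because $\Psi(s)$ has order $\min(s,1)$. ∎

### Proof of Theorem 1

Let $S$ be a uniform diagonal sign matrix independent of $G$. Then $SG$ has the law of $G$, so by (5), $H_m(G)$ has the law of $SH_m(G)$. Also, $B_t$ does not depend on signs. By conditioning on $G$ and taking a union bound over $m$, the first inequality of (7) reduces to

$$\Pr\big(|R(X)|>B_t(a)\big)\le2^{-t},\qquad X_i=\xi_ia_i, \tag{16}$$

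for a fixed $a\ne0$ and independent uniform signs $\xi_i$.

Let $T$ index the $\min(t,d)$ largest of the $\kappa_i=a_i^2/2$. Then

$$t\kappa_i\le D_t\qquad\text{for }i\notin T. \tag{17}$$

**Case $D_t\le1/4$.** Every $\kappa_i$ is at most $1/4$. By convexity and the power series, on this range

$$e^{2\kappa}-1\le2.6\kappa,\qquad\sinh2\kappa\le2.1\kappa,\qquad\cosh2\kappa-1\le2.1\kappa^2.$$

We verify (13) with $p=t$ and $\lambda^2=1/(2.1D_t)$.

For $i\in T$ we have $|\varphi(X_i)|^2\le(e^{2\kappa_i}-1)\|\varphi\|_*^2$. By Cauchy–Schwarz, (13) holds with $b_i=2.6\lambda^2\kappa_i$.

For $i\notin T$, split $\varphi$ into its even and odd parts $\varphi_e$ and $\varphi_o$. These are orthogonal for $\|\cdot\|_*$, and

$$|\varphi_e(a_i)|^2\le(\cosh2\kappa_i-1)\|\varphi_e\|_*^2,\qquad|\varphi_o(a_i)|^2\le\sinh(2\kappa_i)\|\varphi_o\|_*^2.$$

By (11), Cauchy–Schwarz and (17),

$$\begin{aligned}\|y+\lambda\varphi(X_i)\|_t^2&\le|y+\lambda\varphi_e(a_i)|^2+(t-1)\lambda^2|\varphi_o(a_i)|^2\\&\le(1+2.1\lambda^2\kappa_i^2)\big(|y|^2+\|\varphi_e\|_*^2\big)+\|\varphi_o\|_*^2.\end{aligned}$$

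So (13) holds with $b_i=2.1\lambda^2\kappa_i^2$.

Altogether $\sum_ib_i\le26/21$. Lemma 1 gives $\|R(X)\|_t\le2.1e^{13/21}vD_t\le4vD_t$, and Markov's inequality gives (16).

**Case $D_t>1/4$.** We may assume $\epsilon<\infty$. In (14), write $U_i=U_i^e+\xi_iU_i^o$, where $U_i^e$ and $U_i^o$ depend only on $\xi_{<i}$.

By (15) and $\Psi(s)\le s\sqrt{2/\pi}$, both $|U_i|$ and $|U_i^o|$ are at most $4\epsilon\sqrt{\kappa_i/\pi}$. Moreover $|\partial_s^2g_i|\le\epsilon\,\mathbb E|Z_1^2-1|\le\epsilon$ and $g_i(x,0)=0$. So the even part of $g_i(x,\cdot)$ at $a_i$ is at most $\epsilon\kappa_i$ in absolute value, and $|U_i^e|\le2\epsilon\kappa_i$. Cauchy–Schwarz now gives

$$\sum_{i\in T}|U_i|+\sum_{i\notin T}|U_i^e|\le2.3\,\epsilon\sqrt{dD_t}.$$

The remaining sum $\sum_{i\notin T}\xi_iU_i^o$ is a martingale. By (17), its squared increments are at most $16\epsilon^2D_t/(\pi t)$. By Azuma's inequality, its absolute value exceeds $3.3\,\epsilon\sqrt{dD_t}$ with probability at most $2\exp(-3.3^2\pi t/32)$. This is at most $2^{-t}$ for $t\ge2$, which proves (16).

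**The remaining inequalities.** The second inequality of (7) follows from $v\le\epsilon\sqrt d$ and from $\sqrt s\le2\omega(s)$ for $s\ge1/4$.

For (8), let $\Delta=\min(t,d)\alpha^2+d\alpha^4$. If $\alpha\le1/2$, then $\Psi(0.7)>1/2$ and concavity give $|h_i|\le2.8\alpha$. Hence $\kappa_i\le4\alpha^2$ and $D_t\le16\Delta$, so (8) follows from (7). If $\alpha>1/2$, then $\omega(\Delta)\ge\sqrt d/16$, and (8) follows from $|R|\le2\epsilon d$. ∎

### Proof of Theorem 2

We bound moments at fixed complex weights, and then use analyticity to make the bound uniform. Write $Q_p(r)=pr^2+dr^4$.

**Step 1: fixed weights.** Let $p\ge2$ and $r>0$ satisfy $Q_p(r)\le1/8$. We show that every $w\in\mathbb C^N$ with $\|w\|\le r$ satisfies

$$\|R(Gw)\|_p\le11\,v\,Q_p(r). \tag{18}$$

The coordinates of $Gw$ are independent copies of $X=\sum_\nu w_\nu G_{1\nu}$. The odd moments of $X$ vanish, and $\mathbb EX^{2l}=\frac{(2l)!}{2^ll!}(\sum_\nu w_\nu^2)^l$. These are polynomial identities in $w$, so they hold for complex $w$.

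Let $\varphi(s)=\sum_{k\ge1}c_ks^k/\sqrt{k!}$ be a polynomial, and put $c_0=0$. By Gaussian integration by parts, the orthonormal Hermite coefficient of $\varphi(X)$ at a multi-index $\beta$ of degree $j$ is $w^\beta\,\mathbb E\varphi^{(j)}(X)/\sqrt{\beta!}$. So the component of degree $j$ has squared norm $\|w\|^{2j}m_j$, where

$$m_j=\frac{|\mathbb E\varphi^{(j)}(X)|^2}{j!}=\frac1{j!}\Big|\sum_{l\ge0}c_{j+2l}\frac{\sqrt{(j+2l)!}}{2^l\,l!}\Big(\sum_\nu w_\nu^2\Big)^l\Big|^2\le\|\varphi\|_*^2\sum_l\binom{j+2l}{j}r^{4l}.$$

The last step uses Cauchy–Schwarz and $\binom{2l}l\le4^l$.

We have $r^2\le1/16$. For $j=0$ the term $l=0$ is absent, so $m_0\le2r^4\|\varphi\|_*^2$. For $j\ge1$, the bound $\binom{j+2l}j\le2^{j+2l}$ gives $m_j\le\frac{64}{63}2^j\|\varphi\|_*^2$. Summing the geometric series in (11), whose ratio is at most $2pr^2\le1/4$, we get

$$\|y+\lambda\varphi(X)\|_p^2\le\big(|y|+\sqrt2\,\lambda r^2\|\varphi\|_*\big)^2+3\lambda^2pr^2\|\varphi\|_*^2.$$

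Choose $\lambda^2=1/(8Q_p(r))\ge1$. The first term is at most $(1+4\lambda^2r^4)(|y|^2+\frac12\|\varphi\|_*^2)$, and the second is at most $\frac12\|\varphi\|_*^2$. So (13) holds with $b_i=4\lambda^2r^4$, and $\sum_ib_i\le1/2$. Lemma 1 gives (18), because $8e^{1/4}<11$.

**Step 2: one ball.** The function $u(w)=R(Gw)$ is entire, so $|u|^p$ is subharmonic on $\mathbb C^N=\mathbb R^{2N}$. Let $\|w\|\le r$. Then $|u(w)|^p$ is at most the average of $|u|^p$ over the ball of radius $r$ about $w$. That average is at most $4^N$ times the average over the ball of radius $2r$ about $0$.

Suppose $Q_p(2r)\le1/8$. Fubini's theorem and (18) give

$$\mathbb E\sup_{\|w\|\le r}|u(w)|^p\le4^N\big(11vQ_p(2r)\big)^p.$$

By Markov's inequality,

$$\Pr\Big(\sup_{\|w\|\le r}|u(w)|>22\,v\,Q_p(2r)\Big)\le2^{2N-p}. \tag{19}$$

**Step 3: all scales.** Fix $p=2N+t+2$, write $Q=Q_p$, and define $r_*$ by $Q(r_*)=1/160$. Let $r_0=\min(r_*,\sqrt{p/d})$ and $r_j=\min(2^jr_0,r_*)$, stopping when $r_*$ is reached.

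For $j\ge1$ we have $dr_j^2\ge4^{j-1}p\ge j$. Therefore $Q_{p+j}(2r_j)\le20Q(r_j)\le1/8$ for all $j\ge0$. Apply (19) at radius $r_j$ with exponent $p+j$, and sum the failure probabilities. With probability at least $1-2^{-t-1}$,

$$|u(w)|\le440\,v\,Q(r_j)\qquad\text{for all }j\text{ and all }\|w\|\le r_j.$$

If $r_{j-1}<\|w\|\le r_j$, then $Q(r_j)\le16Q(\|w\|)$. If $\|w\|\le r_0$, we use that $u$ has no constant or linear term, by (12). The Schwarz lemma on the complex line through $w$ gives

$$|u(w)|\le440\,v\,Q(r_0)\|w\|^2/r_0^2\le880\,v\,p\|w\|^2.$$

In both cases,

$$|R(Gw)|\le7040\,v\,Q(\|w\|)\qquad\text{whenever }Q(\|w\|)\le1/160. \tag{20}$$

**Step 4: from weights to divergence.** Take $c=1/10240$ and $C=64\cdot7040$.

Suppose $N+t\le d/16$. The singular value bound with $x=\sqrt{3t}$ gives $s_{\min}(G)\ge\sqrt d/2$ with probability at least $1-2^{-t-1}$. For real $w$ and $h=Gw$ we then have $\|w\|^2\le8D/d$. Since $p\le3(N+t)$, this gives $Q(\|w\|)\le64\Gamma(h)$, and (20) yields (9).

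Suppose instead $N+t>d/16$. Then $\Gamma\le c$ implies $D\le16\Gamma\le1/4$, and (4) yields (9). ∎

### Proof of Theorem 3

We repeatedly use one consequence of (2): if $f$ is a product of two centered functions of disjoint sets of coordinates, then $L\equiv0$.

By subadditivity of $\omega$, it suffices to give one construction for each of the two terms. Both have $\|h\|_\infty\le a$, and hence $\alpha\le a$.

**The term $da^4$.** Let $n$ be the largest odd integer not exceeding $d/2$, and let $I,I'$ be consecutive blocks of $n$ coordinates. Let $z_*$ be the median of $|Z_1|$, and put $\tau(z)=\operatorname{sgn}(|z|-z_*)$. Define

$$f(z)=-\operatorname{sgn}\Big(\sum_{i\in I}\tau(z_i)\Big)\sum_{i\in I'}\tau(z_i),\qquad h_i=a\operatorname{sgn}G_{i1}.$$

Then $\epsilon\le1$ and $L\equiv0$.

The function $\gamma(a)=\mathbb E\tau(Z_1+a)$ is even and vanishes at $0$. Its derivative is $4\Phi'(z_*)e^{-a^2/2}\sinh(az_*)$. Hence $\gamma(a)\gtrsim a^2$ for $a\le1$.

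Let $\mu(\gamma)$ be the mean of the majority of $n$ independent signs of mean $\gamma$. Then $\mu(0)=0$ and

$$\mu'(\gamma)=n2^{1-n}\binom{n-1}{(n-1)/2}(1-\gamma^2)^{(n-1)/2}.$$

This is nonnegative, and it is $\gtrsim\sqrt n$ for $0\le\gamma\le n^{-1/2}$. So $\mu(\gamma)\gtrsim\min(1,\sqrt n\gamma)$. Consequently, almost surely,

$$L(h)-J(h)=n\gamma(a)\,\mu(\gamma(a))\gtrsim\sqrt d\,\omega(da^4).$$

**The term $\min(N\log N,d)a^2$.** We build a return whose ranking reveals about $\log N$ useful bits per rollout. Set

$$n=\lfloor(d-1)/2\rfloor,\qquad k=\lfloor\tfrac12\log_2N\rfloor,\qquad q=\min(n,Nk),\qquad\ell=\lfloor n/q\rfloor.$$

After coordinate 1, place consecutive blocks $I,I'$, each made of $q$ groups of $\ell$ coordinates. Note that $q\ell\gtrsim d$. Distribute the groups of each block among $N$ lists, with at most $\lceil q/N\rceil\le k$ groups per list. For a group $g$, put $s_g(z)=\sum_{i\in g}\operatorname{sgn}z_i$.

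Partition the range of $|z_1|$ into the following cells:

- one *main* cell, of probability $1/3$;
- one *report* cell, of probability $1/(6N)$, for each of the $2N$ lists;
- $2^k$ *ruler* cells, of probability $2^{-k}/3$ each, numbered from $0$.

Define

$$f_1(z)=-\mathbf 1_{\rm main}(z_1)\operatorname{sgn}\Big(\sum_{i\in I}z_i\Big)\sum_{i\in I'}\operatorname{sgn}z_i.$$

Let $f_2$ equal $0$ on the main cell and $j+\frac12$ on ruler cell $j$. On a report cell, let $f_2$ be the integer whose binary digits are $\mathbf 1\{s_g\ge0\}$ for the groups $g$ of its list.

Take $f=\frac12f_1+\eta f_2$ with $\eta>0$. For small enough $\eta$ we have $\epsilon\le1$, and the contribution of $\eta f_2$ to $R$, which is at most $\eta2^{k+1}d$, is negligible.

*The rule.* It reads the cell of each column from $|G_{1\nu}|$. If some ruler cell contains no column, it outputs $0$.

Otherwise, for each occupied report cell it takes the first column $z$ in that cell. It counts the ruler cells whose first column is ranked below $z$, and reads the last $k$ binary digits of this count. For the true ranking the count equals $f_2(z)$.

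For each group $g$ of the list and each $i\in g$, it sets $h_i=a\operatorname{sgn}z_i$ if the digit of $g$ is 1, and $h_i=-a\operatorname{sgn}z_i$ otherwise. All other coordinates of $h$ are zero. For each fixed ranking, this map satisfies (5).

*The error.* All ruler cells are occupied with probability at least $1-\sqrt Ne^{-\sqrt N/3}$. Let $W$ be the sum of $|s_g|$ over the groups in $I$ whose report cell is occupied, each evaluated at the first column in that cell. Define $W'$ in the same way for $I'$. When all ruler cells are occupied, $\sum_{i\in I}h_i=aW$ and $\sum_{i\in I'}h_i=aW'$.

Given the first row of $G$, these $s_g$ are independent sums of $\ell$ uniform signs, and $\mathbb E|s_g|\ge\sqrt{\ell/3}$ by Hölder's inequality. Each report cell is occupied with probability at least $1-e^{-1/6}$, and these events are pairwise negatively correlated. Hence

$$\mathbb EW\gtrsim q\sqrt\ell,\qquad\operatorname{Var}W\le q\lceil q/N\rceil\ell,\qquad\frac{\operatorname{Var}W}{(\mathbb EW)^2}=O\Big(\frac1N+\frac1q\Big).$$

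The same holds for $W'$. For large $n_0$, Chebyshev's inequality shows that with probability at least $1/2$, all ruler cells are occupied and $W,W'\gtrsim q\sqrt\ell$.

For the return $f_1$ we have $L\equiv0$. Since $h_1=0$, on this event

$$L(h)-J(h)=\tfrac13\Psi\big(aW/\sqrt{q\ell}\big)\,\Psi(a)\,W'\gtrsim\min(1,a\sqrt q)\,a\sqrt{qd}=\sqrt d\,\omega(qa^2).$$

Finally, $q\gtrsim\min(N\log N,d)$. ∎

### Proof of Proposition 2

(a) Let $T$ index the $\min(t,d)$ largest $\kappa_i$. Put $\psi_i=\sqrt{\kappa_i}\,z_i$ for $i\in T$, and $\psi_i=\kappa_i(z_i^2-1)/\sqrt2$ otherwise. Each $\psi_i$ is centered, and its variance is the corresponding summand of $D_t$. If $h_i\ge0$ for all $i\in T$, then the mean of each $\psi_i$ after the shift is $\sqrt2$ times that summand.

Split the coordinates into sets $I,I'$ whose contributions $D',D''$ to $D_t$ are both at least $D_t/3$. This is possible by adding summands in decreasing order until their total first reaches $D_t/3$.

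For $f=(\sum_I\psi_i)(\sum_{I'}\psi_i)$ we have $L\equiv0$ and $v^2=D'D''$. On the stated sign patterns,

$$R=2D'D''\ge\tfrac{2\sqrt2}3\,vD_t.$$

(b) For $f=z_1z_2$ we have $v=1$ and $R(Gw)=\langle g,w\rangle\langle g',w\rangle$, where $g,g'$ are the first two rows of $G$. A unit vector $w$ bisecting $g$ and one of $\pm g'$ gives $|R(Gw)|\ge\|g\|\|g'\|/2$.

For large $n_0$, with probability at least $1/2$, both squared row norms exceed $N/2$ and $s_{\max}(G)\le3\sqrt d$. Both $R$ and $D$ are homogeneous of degree two, so $|R|\gtrsim vDN/d$ on the line through $Gw$.

For the second quantity, take disjoint blocks $I,I'$ of size $\lfloor d/2\rfloor$ and

$$f=\Big(\sum_{i\in I}(z_i^2-1)\Big)\Big(\sum_{i\in I'}(z_i^2-1)\Big).$$

Then $v\le d$ and $R(h)=\|h_I\|^2\|h_{I'}\|^2$. For large $n_0$, with probability at least $1/2$, each block carries at least a third of the squared norm of the first column of $G$. On the line through that column, $R\gtrsim D^2\ge vD^2/d$. ∎
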